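# The value of foresight in a single product manufacturing system

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider ergodic production planning with quadratic inventory cost, capacity $k$, and Markov demand on $\{1,\dots,d\}$ whose mean is less than $k$. For $k>d$, Ohashi's optimal control cannot be improved by knowing the future demand. For $1<k<d$ we determine, up to absolute constants, the supremum of the factors by which such knowledge can reduce the optimal cost. It is exactly $4$ for $d=2$. For $d\ge3$ it has order $(k-d+1)^{-1}$ if $d-1<k<d$, is infinite if $2\le k\le d-1$, and has order $(2-k)^{-2/3}$ if $1<k<2$. When $1<k<2$ we also obtain an exact formula for the optimal cost with foresight.

Mathematics Subject Classification. Primary 93E20, Secondary 90B30, 60K25.

## 1 Introduction

Our subject is the inventory equation

$$\frac{dx(t)}{dt}=p(t)-z(t),\qquad x(0)=x,\quad z(0)=i,\quad 0\le p(t)\le k, \tag{1}$$

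with the cost

$$J(p(\cdot):x,i)=\limsup_{T\to\infty}\frac1T E_i\int_0^T h(x(t))\,dt. \tag{2}$$

The demand $z(t)$ is an irreducible Markov chain on $Z=\{1,\dots,d\}$ with generator $A=(q_{ij})$, equilibrium distribution $\pi$ and mean $\bar z=\sum_i i\pi_i$.

Ohashi [7] solved this problem for convex $h$ of polynomial growth under the condition $k>d$. For $h(x)=x^2$, his optimal control is the zero-inventory policy

$$p^*(x,i)=\begin{cases}k&\text{if }x<0,\\ \min\{i,k\}&\text{if }x=0,\\ 0&\text{if }x>0.\end{cases} \tag{3}$$

Its cost is zero, so it is optimal even among controls that know the whole future of the demand. We ask how far below $d$ the capacity can go if this conclusion is to survive up to a constant factor.

Fix any initial state. Let $\lambda^*$ be the cost of (3), and let $\lambda$ be the infimum of (2) over controls adapted to $\sigma(z(s),0\le s\le t)$. Let $\lambda^\circ$ be the infimum over all measurable controls, which may anticipate the demand. Thus $\lambda^\circ\le\lambda\le\lambda^*$. For $h(x)=x^2$ and $1<k<d$, put

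$$R(k,d)=\sup\{\lambda/\lambda^\circ:\ A\text{ irreducible},\ \bar z<k\}.$$

We prove the following.

| Range | Result |
|---|---|
| $d=2,\ 1<k<2$ | $R=4$ |
| $d\ge3,\ d-1<k<d$ | $(1+\sqrt\beta)^2\le R\le(4e-1)\beta$ |
| $d\ge3,\ 2\le k\le d-1$ | $R=\infty$ |
| $d\ge3,\ 1<k<2$ | $\frac16(2-k)^{-2/3}\le R\le432\,(2-k)^{-2/3}$ |

Here

$$\beta=\frac{k-1}{(d-1)(k-d+1)}. \tag{4}$$

The upper bounds in the second and fourth rows hold for $\lambda^*/\lambda^\circ$. Hence (3) is within a factor independent of $A$ of every anticipating control whenever $k>d-1$ or $k<2$. For all other $k$, even the best adapted control has no such guarantee. The exact constants in the second and fourth rows are left open.

For adapted controls, Bielecki and Kumar [3] proved the optimality of a hedging point policy for a two-state machine, and Sethi et al. [9] treated general Markov capacity. Advance demand information under a capacity constraint was studied by Wijngaard [11] and by Özer and Wei [8], who evaluate it numerically. Wijngaard and Karaesmen [12] found the saving for linear costs and sufficiently short forecast horizons. Lifshits and Setterqvist [5] compared adapted and anticipating strategies for a different tracking problem. We know of no earlier bounds on $R(k,d)$, and no earlier formula for $\lambda^\circ$ in this model.

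Our method for $k<2$ is to rearrange each busy period on a circle, using the cycle lemma (see Takács [10]), and to cut the circle where a dual variable is minimal. The duality is that of isotonic regression [1]. The appearance of busy period laws in other clustering rules is known from Bertoin's work on the Burgers equation [2] and from the dispersion models of Marckert and Varin [6]. Here we need the path inside each cluster, since it determines the cost. For $k>d-1$ we use a second moment argument instead.

In § 2 we construct an optimal anticipating control, and in § 3 we compute or estimate its cost. The comparison with adapted controls is made in § 4. The examples that bound $R$ from below are in § 5.

## 2 Existence

We make the following assumptions:

$$\bar z<k<d, \tag{5}$$

$$h\in C^1(\mathbb R)\text{ is strictly convex},\qquad 0=h(0)\le h(x)\le C(1+|x|^\kappa). \tag{6}$$

Let $z(t)$, $t\in\mathbb R$, be stationary under $P$, and let $P_i=P(\,\cdot\mid z(0)=i)$. Define

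$$D(t)=\int_0^t(z(s)-k)\,ds,\qquad W(t)=D(t)-\inf_{s\le t}D(s),\qquad V(t)=\sup_{s\ge t}D(s)-D(t).$$

An excursion of $W$ from $0$ is called a *busy period*. By (5) and the large deviation bound for finite chains [4], $P_i(D(t)>-ct)\le Ce^{-ct}$ for some $c>0$. The same holds for the reversed chain. Therefore $W(0)$, $V(0)$ and the length of a busy period have moments of all orders.

An absolutely continuous path $x$ is *feasible* if $-z\le x'\le k-z$ a.e. The maximum and the minimum of two feasible paths are feasible. So are $-W$ and $V$: each has derivative $k-z$ where it is nonzero, and $z\le k$ a.e. where it vanishes.

The *hedging policy* at level $c$ is $p^*(x-c,i)$. Its trajectory merges with $c-W$ in finite time, and its cost is $Eh(c-W(0))$. In particular,

$$\lambda^*=Eh(-W(0)). \tag{7}$$

Write $K[s,t]$ for the minimum of $\int_s^t h(x)$ over feasible paths on $[s,t]$ with free end values, and put $\mathcal N=\{t:W(t)=V(t)=0\}$.

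**Theorem 2.1** Assume (5) and (6). There is a feasible process $x^\circ$, jointly stationary with $z$, such that $-W\le x^\circ\le V$ and

$$\int_s^t h(x^\circ)=K[s,t]\qquad\text{for all }s<t\text{ in }\mathcal N. \tag{8}$$

Moreover, almost surely, for every $s$,

$$\lambda^\circ=Eh(x^\circ(0))=\lim_{T\to\infty}K[s,T]/T>0. \tag{9}$$

*Proof.* Under $P_1$, the variables $W(0)$ and $V(0)$ are independent. Each vanishes with positive probability, because $k>1$ and a sojourn in state $1$ can be arbitrarily long. By the ergodic theorem, the closed set $\mathcal N$ has positive density in both directions.

On each component $(s,t)$ of its complement, let $x^\circ$ be the path attaining $K[s,t]$. It exists by the Ascoli–Arzelà theorem and is unique by strict convexity. The truncation $x\mapsto(x\vee(-W))\wedge V$ preserves feasibility and does not increase $h(x)$. Hence $-W\le x^\circ\le V$, and $x^\circ$ vanishes at $s$ and $t$. Setting $x^\circ=0$ on $\mathcal N$ gives a feasible path satisfying (8). The construction commutes with time shifts, which gives stationarity.

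The last point of $\mathcal N$ before $T$ is $T-o(T)$. So (8) and the ergodic theorem give $K[s,T]/T\to Eh(x^\circ(0))$. By Fatou's lemma, every control costs at least this limit.

Conversely, the feasible path

$$(x-D(t))\wedge\Big(x^\circ(t)\vee\Big(x-\int_0^t z\Big)\Big)$$

starts at $x$. Its distance from $x^\circ$ is nonincreasing and eventually zero. By (6) and the moment bounds, its cost is $Eh(x^\circ(0))$. This number is positive because $x^\circ$ is strictly decreasing in state $d$. ∎

## 3 Properties

We begin with the case $1<k<2$, and write

$$u=k-1,\qquad \delta=2-k,\qquad q_1=\sum_{j\ne1}q_{1j},\qquad q=q_1/u.$$

A *burst* is an excursion of $z$ away from state $1$. Successive bursts $b_j$ are independent with a common law $\nu$. Let $\tau_j$ be the duration of $b_j$, and call the increment $y_j>0$ of $D$ during $b_j$ its *depth*. The *gap* $g_j$ is $u$ times the length of the following sojourn in state $1$. It is exponential with rate $q$.

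We define a *random cycle* as follows. Take the bursts of one busy period, and let $S$ be their total depth. Place them at independent uniform positions on a circle of length $S$, and regard the arcs between them as gaps. The result is a periodic demand $\tilde z$ whose period

$$M=S/u+\sum_j\tau_j$$

is the length of the busy period. Any solution $\xi$ of $\xi'=k-\tilde z$ is also $M$-periodic.

**Theorem 3.1** Assume (5), (6) and $k<2$. Then

$$\lambda^*=\frac{E\int_0^M h(\xi-\max\xi)\,dt}{EM+1/q_1},\qquad \lambda^\circ=\frac{E\min_c\int_0^M h(\xi-c)\,dt}{EM+1/q_1}. \tag{10}$$

*Proof.* The expectations are finite because the oscillation of $\xi$ is at most $dM$.

*Step 1: the law of the cycle.* A *word* of length $n$ is a sequence $(b_1,g_1,\dots,g_{n-1},b_n)$. On such words consider the measure

$$\Lambda_n=q^{n-1}\prod_{j\le n}\nu(db_j)\prod_{j<n}dg_j.$$

Under $P$, the word $w_n$ formed by the first $n$ bursts starting after time $0$ has law $\exp(-q\sum_{j<n}g_j)\Lambda_n$.

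Close a word into a cycle by putting $S=\sum_{j\le n}y_j$ and $g_n=S-\sum_{j<n}g_j$. The measure

$$\Pi_n=e^{-qS}\,1_{\{g_n>0\}}\Lambda_n$$

is invariant under cyclic rotation of the pairs $(b_j,g_j)$. For almost every cycle, exactly one rotation belongs to

$$B_n=\Big\{\sum_{j\le l}(y_j-g_j)>0\text{ for }1\le l<n\Big\},$$

namely the one that starts at the maximum of $\xi$.

A busy period has exactly $n$ bursts if and only if the word of $n$ bursts from its start lies in $B_n$ and the next gap exceeds $g_n$. On this event, the law of its word is therefore $1_{B_n}\Pi_n$. It follows that $\Pi=\sum_n\Pi_n/n$ is the probability law of a uniformly rotated busy period.

Under $\Pi$ the bursts are exchangeable, and given the bursts, the gaps are uniform on their simplex. Hence $\Pi$ describes the random cycle up to a time shift. The renewal reward theorem now gives the first formula in (10).

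*Step 2: optimal blocks.* Draw a cycle from $\Pi$. Let $c$ minimize $\int_0^Mh(\xi-c)$, and put $x=\xi-c$. Then $\int_0^Mh'(x)=0$, so $h'(x)$ has a periodic primitive $\phi$ with $\min\phi=0$.

At a zero of $\phi$ we have $x=0$, and $x$ cannot be strictly decreasing on either side. Each zero thus lies in the interior of a sojourn in state $1$, and each sojourn contains at most one zero. Choose a zero uniformly at random and cut the cycle there. We call the resulting piece, of duration $M$, a *block*.

A block is determined by its word. This word is one of the $n$ rotations of the original one, each of which has law $\Pi_n/n$. So, on words of length $n$, its law is at most $\Pi_n$.

Concatenate independent blocks, separated by independent exponential sojourns in state $1$ with rate $q_1$. Put $x=\phi=0$ on these separating sojourns, and denote the law of the construction by $Q$. The path $x$ is feasible, and $x'=k-z$ wherever $\phi>0$. If $\phi$ vanishes at both ends of an interval $I$, then every feasible $\tilde x$ satisfies

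$$\int_I\big(h(\tilde x)-h(x)\big)\ge\int_I\phi'(\tilde x-x)=\int_I\phi\,(x'-\tilde x')\ge0, \tag{11}$$

and the first inequality is strict unless $\tilde x=x$ on $I$.

Consequently, the word formed by finitely many consecutive blocks determines its division into blocks. Indeed, extend its demand by state $1$ to the whole line, and extend $x$ and $\phi$ by zero. By (11), $x$ is the unique minimizer among compactly supported feasible paths. The blocks are the components of its support.

*Step 3: comparison of $Q$ with $P$.* Let $F_n$ be the event that the $n$th burst is the last one of a block. We claim that

$$Q(F_n\cap\{w_n\in B\})\le P(w_n\in B)\qquad\text{for every measurable }B. \tag{12}$$

Fix block sizes $n_1+\dots+n_m=n$. Let $S_l$ be the total depths of the blocks and $g'_l$ the separating gaps. On the event that these sizes occur, the joint law of the block words and the $g'_l$ is at most

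$$\exp\Big(-q\sum_{l\le m}S_l-q\sum_{l<m}g'_l\Big)\,q^{m-1}\prod_{l\le m}\Lambda_{n_l}\prod_{l<m}dg'_l.$$

To obtain $w_n$, one adds to each $g'_l$ a function of the block words. This translation preserves Lebesgue measure. Also, $\sum S_l+\sum g'_l$ is at least the sum of the gaps of $w_n$. The law of $w_n$ on this event is therefore at most $\exp(-q\sum_{j<n}g_j)\Lambda_n$. By Step 2, different sequences of sizes give disjoint sets of words. Summing over them proves (12).

Finally, let $[s,t]$ be the time interval occupied by $w_n$, and put $a(w_n)=K[s,t]/(t-s)$. By (9), $a(w_n)\to\lambda^\circ$ $P$-a.s. Under $Q$, (11) places $K[s,t]$ between the total cost of the blocks contained in $[s,t]$ and the total cost of the blocks meeting it. Hence $a(w_n)$ converges $Q$-a.s. to the second quotient in (10).

The elementary renewal theorem gives $\limsup_n Q(F_n)>0$. If the two limits were different, (12) would fail for the set of words on which $a$ is close to the second limit. Hence they agree. ∎

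We next estimate the numerators in (10) for the quadratic cost. Write $\Sigma=\sum_j y_j^2$, and let $\tilde E$ denote expectation over the positions of the bursts, given the bursts themselves.

**Lemma 3.2** For $1<k<2$, the random cycle satisfies

$$\tilde E\min_c\int_0^M(\xi-c)^2dt\ge\frac{\delta^{2/3}}{48}M\Sigma,\qquad \tilde E\int_0^M(\max\xi-\xi)^2dt\le9M\Sigma. \tag{13}$$

If $d=2$, the first expectation equals $M\Sigma/12$.

*Proof.* Rescale the circle to length $1$. Let $U_j$ be the positions, and let $\{\cdot\}$ denote the fractional part. We may choose $\xi$ so that, at a point $s$ of a gap,

$$\xi=\sum_l y_l\{s-U_l\}. \tag{14}$$

At a given elapsed time within burst $j$, we then have $\xi=\sum_{l\ne j}y_l\{U_j-U_l\}+\eta$, where $\eta\in[0,y_j]$ does not depend on the positions. When integrating over time, a point of a gap can be treated as an extra burst of depth zero at an independent uniform position.

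Take two times in different bursts $i$ and $j$, and put $s=\{U_i-U_j\}$. Up to a constant, the difference between the values of $\xi$ at these times is

$$(y_i+y_j)s+\sum_{l\ne i,j}y_l\big(s-1_{\{\{U_l-U_j\}<s\}}\big).$$

Its variance is $(y_i+y_j)^2/12+\sum_{l\ne i,j}y_l^2/6\ge\Sigma/12$. Within a single burst we have $\xi'\le-\delta$. Put $\tau=\max_j\tau_j$. From $\sum_j\tau_j^2\le\tau M$ and the identity

$$\min_c\int_0^M(\xi-c)^2=\frac1{2M}\int_0^M\!\!\int_0^M(\xi(t)-\xi(t'))^2\,dt\,dt',$$

we obtain

$$24M\,\tilde E\min_c\int_0^M(\xi-c)^2\ge\Sigma M(M-\tau)+2\delta^2\tau^4.$$

If $\tau\le M/2$, the right side is at least $\Sigma M^2/2$. Otherwise we use $M-\tau\ge S\ge\Sigma^{1/2}$ to bound it below by

$$(\Sigma^{3/2}M)^{2/3}(\delta^2M^4/8)^{1/3}=\delta^{2/3}\Sigma M^2/2.$$

This proves the first inequality.

At a time in burst $j$, (14) gives $\max\xi-\xi\le y_j+\sup_{0\le s\le1}|X(s)|$, where

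$$X(s)=\sum_{l\ne j}y_l\big(1_{\{\{U_j-U_l\}\le s\}}-s\big).$$

The process $X(s)/(1-s)$ is a martingale. Doob's inequality on $[0,1/2]$, together with symmetry about $1/2$, yields $\tilde E\sup X^2\le8(\Sigma-y_j^2)$. The second inequality follows because

$$\Big(y_j+\sqrt{8(\Sigma-y_j^2)}\Big)^2\le9\Sigma.$$

Now let $d=2$. Then $\xi$ has only the slopes $u$ and $-\delta$, and $\int_0^Mf(\xi)\xi'=0$ for every continuous $f$. The time average of $f(\xi)$ over the cycle therefore equals its average over the gaps. By (14),

$$\min_c\int_0^M(\xi-c)^2=M\int_0^1\Big(\sum_l y_l\big(\{s-U_l\}-\tfrac12\big)\Big)^2ds,$$

and the expectation of this is $M\Sigma/12$. ∎

We turn to the case in which only the demand level $d$ exceeds the capacity.

**Lemma 3.3** Assume (5) and $k>d-1$. Every square integrable feasible process $x$ that is jointly stationary with $z$ satisfies

$$E_dW(0)^2\le(4e-1)\,E_dx(0)^2. \tag{15}$$

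*Proof.* The process $D$ increases only in state $d$. By the strong Markov property at its first passage times, $V(0)$ is exponential under $P_d$, say with mean $\omega$. Define

$$G(B)=E_d\int_0^\infty1_{\{z(t)=d,\ D(t)\in B\}}\,dt.$$

The density of $G$ at $a$ is $(d-k)^{-1}$ times the expected number of visits of $(z,D)$ to $(d,a)$. By the strong Markov property at the first visit, it is a constant $\gamma>0$ times the probability of a visit. Hence the density equals $\gamma e^{-a/\omega}$ for $a>0$ and is at most $\gamma$ for $a<0$. The bound in § 2 gives $G((0,\infty))<\infty$, so $\gamma$ is finite.

By stationarity, the reversed chain $z(-t)$ has the same measure $G$, and thus the same $\gamma$ and $\omega$. In particular, $E_dW(0)^2=2\omega^2$.

Let

$$\Phi=\int_0^\infty1_{\{z(t)=d,\ D(t)>\omega\}}\,dt,$$

and let $\hat\Phi$ be the same functional of the reversed chain. Then $E_d\Phi=\gamma\omega/e$, and the Markov property gives

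$$E_d\Phi^2=2\int_\omega^\infty G((\omega-a,\infty))\,G(da)\le2\gamma\int_\omega^\infty a\,G(da)=4\gamma^2\omega^2/e.$$

Both statements also hold for $\hat\Phi$, which is independent of $\Phi$ under $P_d$. Hence

$$E_d(\Phi-\hat\Phi)^2\le2(4e-1)\gamma^2\omega^2/e^2.$$

Feasibility implies $x(0)-x(t)\ge D(t)$ for $t\ge0$. Shifting time in the integral that defines $\hat\Phi$, we get

$$E_d[x(0)(\Phi-\hat\Phi)]=E_d\int_0^\infty(x(0)-x(t))1_{\{z(t)=d,\ D(t)>\omega\}}\,dt\ge\int_\omega^\infty a\,G(da)=\frac{2\gamma\omega^2}{e}.$$

The Cauchy–Schwarz inequality now gives $E_dx(0)^2\ge2\omega^2/(4e-1)$. ∎

## 4 An application to ergodic control

From now on $h(x)=x^2$. For $d=2$, we keep the notation $u$, $\delta$, $q$ of § 3 and set

$$\mu=\frac{\delta}{q_{21}},\qquad \rho=q\mu=\frac{\delta q_{12}}{uq_{21}},\qquad \omega=\frac{\mu}{1-\rho},\qquad \sigma=\frac{\pi_2}{u}=\frac{\rho}{\rho+\delta(1-\rho)}.$$

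Condition (5) gives $0<\rho<\sigma<1$. In the next theorem, the formula for $\lambda$ is the usual hedging point value (cf. [3]), and we include its verification for completeness.

**Theorem 4.1** Assume (5), $d=2$ and $h(x)=x^2$. Then

$$\lambda^*=2\sigma\omega^2,\qquad \lambda=\sigma(2-\sigma)\omega^2,\qquad \lambda^\circ=\frac{\sigma(3-\rho)}6\,\omega^2. \tag{16}$$

Consequently $2<\lambda/\lambda^\circ<4$, and $R(k,2)=4$ for every $1<k<2$.

*Proof.* Observed only in state $1$, with the clock $u\,dt$, the process $W$ is the workload of an M/M/1 queue with arrival rate $q$ and mean service time $\mu$. Given $W>0$ and $z=1$, it is therefore exponential with mean $\omega$. Stationarity gives $E[f(W)W']=0$ for bounded continuous $f$. This shows that $W$ has the same exponential law given $z=2$, and that $P(W>0)=\sigma$. Thus

$$EW=\sigma\omega,\qquad \lambda^*=EW^2=2\sigma\omega^2.$$

Since $M=S/(u\delta)$ and $EM/(EM+1/q_1)=\sigma$, Theorem 3.1 and Lemma 3.2 give

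$$\lambda^\circ=\frac{\sigma}{12}\,\frac{E[S\Sigma]}{ES}.$$

We use the branching decomposition of a busy period. Given the first depth $y$, the pair $(S,\Sigma)$ is $(y,y^2)$ plus a Poisson number, with mean $qy$, of independent copies of $(S,\Sigma)$. Hence $ES=\omega$, $E\Sigma=2\mu\omega$, and

$$E[S\Sigma\mid y]=\frac{y}{1-\rho}\,(y^2+2\rho\omega y)+qy\,E[S\Sigma].$$

As $y$ is exponential with mean $\mu$, we find $E[S\Sigma]=(6-2\rho)\omega^3$. This gives $\lambda^\circ$.

The hedging policy at $c=\sigma\omega$ costs $EW^2-c^2=\sigma(2-\sigma)\omega^2$. To prove that it is optimal among adapted controls, define for $w\ge0$

$$f(w,1)=\frac{w^2}{2u(1-\sigma)},\qquad f(w,2)=f(w,1)+\frac1{q_{12}}\Big(c+\frac{\sigma w}{1-\sigma}\Big).$$

Then $f\ge0$ and $f(0,1)=f_w(0,1)=0$. Direct substitution gives

$$(i-k)f_w(w,i)+Af(w,i)=c-w,\qquad i=1,2.$$

For the trajectory $x$ of an adapted control, put $H=(x+W)^+$. We have $H'\le0$ a.e. on $\{W>0\}$, and $f(W,z)=0$ a.e. on $\{W=0\}$. Dynkin's formula for $Hf(W,z)$, in the filtration of the entire past of $z$, therefore yields

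$$E_i\int_0^TH(c-W)\,dt\ge-E_i[H(0)f(W(0),i)].$$

Moreover,

$$x^2\ge(H-W)^2\ge2H(c-W)+W^2-c^2.$$

Averaging over time gives $J\ge EW^2-c^2$, which completes the proof of (16).

Finally,

$$\frac{\lambda}{\lambda^\circ}=\frac{6(2-\sigma)}{3-\rho}.$$

This lies in $(2,4)$ because $0<\rho<\sigma<1$. For fixed $k$ it tends to $4$ as $\rho\to0$. ∎

**Theorem 4.2** Assume (5) and $h(x)=x^2$. Then

$$\lambda^*\le432\,(2-k)^{-2/3}\lambda^\circ\quad\text{if }k<2,\qquad\qquad \lambda^*\le(4e-1)\beta\,\lambda^\circ\quad\text{if }k>d-1.$$

*Proof.* The first bound follows from (10) and (13).

For the second, all variables are evaluated at time $0$. Stationarity of $(x^\circ)^3$ and the inequality $(x^\circ)'\le k-z$ give $E[(x^\circ)^2(k-z)]\ge0$. Hence

$$(k-1)\lambda^\circ\ge E[(x^\circ)^2(z-1)]\ge(d-1)\pi_d\,E_d(x^\circ)^2.$$

Stationarity of $W^3$ gives $E[W^2(k-z)]=0$. Hence, by (7),

$$(k-d+1)\lambda^*=E[W^2(z-d+1)]\le\pi_d\,E_dW^2.$$

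It remains to apply (15) and (4). ∎

## 5 Examples

Our examples are chains that seldom leave state $1$. Fix an entrance distribution on $\{2,\dots,d\}$, and fix jump rates out of these states such that state $1$ can be reached from each of them. These data define one excursion $z(t)$, $0\le t<\tau$.

Extend this demand by $1$ to the whole line. Let $\Gamma$ be the infimum of $\int_{\mathbb R}x^2$ over compactly supported feasible paths. The zero-inventory policy shows that $\Gamma\le C\tau^3$.

**Lemma 5.1** If $1<k<d$ and $E\Gamma>0$, then

$$R(k,d)\ge\frac{E\int_0^\tau(D(t)^+)^2\,dt}{E\Gamma}. \tag{17}$$

*Proof.* Both expectations are finite and affine in the entrance distribution, so we may assume that it charges each of $2,\dots,d$. Let the chain leave state $1$ at rate $\varepsilon$. It is irreducible, $\pi_1\to1$ as $\varepsilon\to0$, and (5) holds for all $\varepsilon\le\varepsilon_0$, for some $\varepsilon_0>0$.

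For $\ell>0$, consider the finite convex function

$$f(x)=E\int_0^{\tau\wedge\ell}\big((D(t)-x)^+\big)^2dt.$$

Under an adapted control, an excursion is independent of the inventory $x$ at its start. Its expected cost during its first $\ell$ units of time is thus at least $f(x)$. Compensating the jumps out of state $1$, we get

$$E_i\int_0^{T+\ell}x^2\,dt\ge E_i\int_0^T1_{\{z=1\}}\big(x^2+\varepsilon f(x)\big)\,dt.$$

By convexity, $x^2+\varepsilon f(x)\ge\varepsilon f(0)-C\varepsilon^2$. Letting $T\to\infty$, $\varepsilon\to0$ and $\ell\to\infty$ in this order gives

$$\liminf_{\varepsilon\to0}\lambda/\varepsilon\ge E\int_0^\tau(D^+)^2\,dt. \tag{18}$$

To bound $\lambda^\circ$, view the chain from the start of an excursion. Realize it for all $\varepsilon$ with the same excursions, separated by sojourns $\zeta_j/\varepsilon$, where the $\zeta_j$ are independent standard exponentials. Let $I_\varepsilon$ consist of the excursion at the origin and the nearer half of each adjacent sojourn. The Palm inversion formula gives

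$$\lambda^\circ=\varepsilon\pi_1\,E\int_{I_\varepsilon}(x^\circ)^2\,dt.$$

Let $X_\varepsilon$ be the sum of $W$ at the end of the preceding excursion and $V$ at the start of the next one. Lengthening sojourns in state $1$ cannot increase either term. So $X_\varepsilon\le X:=X_{\varepsilon_0}$, and $X$ has moments of all orders.

On $I_\varepsilon$, both $W$ and $V$ are at most $X+d\tau$. In state $1$ they move at speed $k-1$ while positive, so they are positive on $I_\varepsilon$ for a time at most $C(X+\tau)$. The last integral is therefore at most $C(X+\tau)^3$.

For the same reason, both ends of $I_\varepsilon$ almost surely belong to $\mathcal N$ for all small $\varepsilon$. The integral is then at most $\Gamma$, by (8). The reverse Fatou lemma yields $\limsup_{\varepsilon\to0}\lambda^\circ/\varepsilon\le E\Gamma$. Together with (18), this proves (17). ∎

**Theorem 5.2** Let $d\ge3$ and $h(x)=x^2$. Then:

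(a) $R(k,d)\ge(1+\sqrt\beta)^2$ if $d-1<k<d$;

(b) $R(k,d)=\infty$ if $2\le k\le d-1$;

(c) $R(k,d)\ge\frac16(2-k)^{-2/3}$ if $1<k<2$.

*Proof.* In each case the excursion has two stages. The first is a sojourn in state $d$, left at rate $d-k$. The increment $Y$ of $D$ during this stage is standard exponential, so $EY^2=2$ and $EY^3=6$. The second stage has an independent exponential duration with mean $L$. States that are not used jump to $1$ at rate $1$.

A segment of a path that joins the levels $0$ and $\pm a$ at speed $v$ costs $a^3/(3v)$. We put

$$\alpha=\frac1{k-1}+\frac1{d-k}.$$

(a) Let the second stage be spent in state $d-1$. Since $\frac1{d-k}+\frac1{k-d+1}=\alpha\beta$, the numerator of (17) tends to $2\alpha\beta$ as $L\to\infty$.

For $0<s<1$, consider the path that builds up the stock $sY$ at full capacity just before the excursion. It then continues at full capacity until it returns to zero from below. This path gives

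$$E\Gamma\le2\alpha\big(s^3+\beta(1-s)^3\big).$$

For $s=\sqrt\beta/(1+\sqrt\beta)$, the right side is $2\alpha\beta/(1+\sqrt\beta)^2$, and (a) follows.

(b) If $k$ is an integer, let the second stage be spent in state $k$. Otherwise let it alternate between $\lfloor k\rfloor$ and $\lceil k\rceil$, with upward rate $n(k-\lfloor k\rfloor)$ and downward rate $n(\lceil k\rceil-k)$. From both states it jumps to $1$ at rate $1/L$. The alternating chain has mean $k$. By the ergodic theorem and dominated convergence, the supremum of $|D-Y|$ over the second stage tends to zero in every moment as $n\to\infty$.

Consider the path that builds up the stock $Y$, equals $Y-D$ during the excursion, and then returns to zero at speed $1$. In the limit, its expected cost is $2\alpha$, while the numerator of (17) is at least $2L$. Hence $R(k,d)\ge L/\alpha$ for every $L$.

(c) Let the second stage be spent in state $2$, and put $\delta=2-k$. The numerator of (17) is at least $2L$. Use the path of (b), but let it return to zero at speed $k-1$. Since $\alpha\le2/(k-1)$, we get

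$$E\Gamma\le2\alpha+2\delta^3L^3\Big(\frac1\delta+\frac1{k-1}\Big)\le\frac{4+2\delta^2L^3}{k-1}.$$

The choice $L=\delta^{-2/3}$ gives $R(k,d)\ge(k-1)\delta^{-2/3}/3$, which proves (c) for $k\ge3/2$. For $k<3/2$, (c) follows from $R\ge1$. ∎

Theorems 4.1, 4.2 and 5.2 establish the table in § 1.

We close with the example of [7, § 5], in which $d=2$, $q_{12}=q_{21}=1$ and $h(x)=x^2$. There $k=3$ and the optimal cost is zero. If the capacity is lowered to any $k\in(3/2,2)$, then (16) gives

$$\lambda=\frac{(4k-5)(2-k)^2}{4(2k-3)^2},\qquad \lambda^\circ=\frac{\lambda}{3}.$$

For this demand, foresight removes exactly two thirds of the optimal cost throughout the range $3/2<k<2$.
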